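# Square-Root Error Bounds for Scheduling with Untrusted Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that receives predicted processing times should be optimal when the predictions are exact, and should lose little otherwise. Consider $n$ preemptive jobs of length at least 1, with total prediction error $\eta$. For the sum of completion times, Bampis et al. obtained the ratio $1+2\eta/n$ on a single machine with release dates, and $1+2m\eta/n$ on $m$ machines without release dates. We determine how far these bounds can be improved. Let $\delta=\eta/n$ and $\rho(\delta)=1+2\delta/(1+2\sqrt\delta)$. In both settings, every algorithm that is optimal on exact predictions, even a randomized one, has ratio at least $\rho(\delta)$. We give a deterministic algorithm that does not know $\delta$ and has ratio at most $\min\{1+4\delta,\ \rho(\delta)+6\}$. If there are no release dates and no job is underestimated, its ratio is exactly $\rho(\delta)$. We also study total flow time on a single machine. There the best deterministic ratio is $1+\Theta(\min\{\eta,\sqrt\eta\})$, and it is exactly $1+2\Delta$ when every error is at most a known bound $\Delta$.

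## 1 Introduction

A non-clairvoyant scheduler learns the length of a job only when the job ends. Predictions can replace the missing information, but they may be wrong. Algorithms with predictions are usually compared at two extremes. An algorithm is *$c$-consistent* if it is $c$-competitive on exact predictions, and *$R$-robust* if it is always $R$-competitive. Real predictions lie between these extremes, so it also matters how fast the ratio grows with the error.

[Bampis *et al.*, 2022] give two 1-consistent algorithms whose ratios grow linearly: *Shortest Remaining Predicted Processing Time* (SRPPT) for a single machine, and SPPT($m$) for $m$ machines. For SRPPT this is the true behavior, since one underestimated job can block all the others. We show that the best possible growth is a square root.

**Problem formulation and Contributions.** Each job has a release date, an unknown length of at least 1, and a prediction that is revealed at its release. Preemption and migration are free. In the *single machine* setting, jobs arrive online. In the *multiple machines* setting, all jobs are released at time 0 on $m\ge1$ identical machines. Let $\eta$ be the sum of the absolute errors, let $\delta=\eta/n$, and put
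$$\rho(\delta)=1+\frac{2\delta}{1+2\sqrt\delta}=\sqrt\delta+\frac12+\frac1{2+4\sqrt\delta}.$$
Our main bounds on the competitive ratio are the following.

| Objective and setting | [Bampis *et al.*, 2022] | Lower bound | Upper bound |
|---|---|---|---|
| Completion time, single machine | $1+2\delta$ | $\rho(\delta)$ | $\min\{1+4\delta,\rho(\delta)+6\}$ |
| Completion time, multiple machines | $1+2m\delta$ | $\rho(\delta)$ | $\min\{1+4\delta,\rho(\delta)+6\}$ |
| The same, no job underestimated | $1+2m\delta$ | $\rho(\delta)$ | $\rho(\delta)$ |
| Flow time, single machine | $1+\eta$ | $\frac12(1+\sqrt{1+2\eta})$ | $9+22\sqrt\eta$, and $1+4\eta$ if $\eta\le\frac12$ |
| The same, all errors at most a known $\Delta$ | none | $1+2\Delta$ | $1+2\Delta$ |

The first three lower bounds hold for all 1-consistent algorithms, including randomized ones. The last two hold for all deterministic algorithms. The entry $1+\eta$ is not stated in the earlier paper, but follows from its additive bound of $(n-1)\eta$.

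The slope 4 in the first two rows can be brought arbitrarily close to the optimal slope 2, at the cost of a larger additive constant. We also extend the lower bound to deterministic $(1+\varepsilon)$-consistent algorithms on one machine, and give robust versions of our completion time algorithm.

**Related Work.** Non-clairvoyant scheduling was introduced by [Motwani *et al.*, 1994]. [Purohit *et al.*, 2018] proved the bound $1+2\delta$ on one machine without release dates, and introduced time sharing with Round Robin. [Im *et al.*, 2021] and [Lindermayr and Megow, 2022] give guarantees that are linear in other error measures.

The trade-off between consistency and robustness was studied by [Wei and Zhang, 2020] and [Li *et al.*, 2026]. [Benomar and Perchet, 2026] settled it for deterministic algorithms on one machine without release dates: consistency $1+\varepsilon$ costs robustness $\varepsilon^{-1/2}+O(1)$. That bound is infinite for 1-consistent algorithms, for which we know of no earlier guarantee sublinear in $\delta$.

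The closest square-root law is due to [Ayalon and Cohen, 2026]. For non-preemptive scheduling on one machine without release dates, they obtain the exact ratio $\sqrt\alpha$ when the multiplicative distortion is $\alpha$. Distortion is set by the worst predictions, so it is unbounded even for small $\delta$. Theorem 3 uses a two-block instance, as their lower bound does.

For flow time, [Azar *et al.*, 2021; 2022] and [Gupta *et al.*, 2026] established the ratio $\Theta(\alpha)$. This gives only $O(1+\eta^2)$ in terms of $\eta$, and it does not tend to 1 as the error vanishes. Inexact job lengths have also been studied in queueing models [Wierman and Nuyens, 2008]. The idea of limiting the service of a job that outlives its estimate appears in [Dell'Amico *et al.*, 2016; Scully *et al.*, 2022].

Theorems 4 and 12 adapt the adversaries of [Wei and Zhang, 2020] and [Motwani *et al.*, 1994], respectively, to an error budget. Lemma 2 adapts a classical argument for the optimality of Shortest Remaining Processing Time (SRPT).

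## 2 Notations and Preliminaries

Job $j$ has release date $r_j$, length $x_j\ge1$, prediction $y_j$ and error $\eta_j=|x_j-y_j|$. We assume $y_j\ge1$, since raising a prediction to 1 reduces its error. Write $\eta=\eta^{\mathcal U}+\eta^{\mathcal V}$, where $\eta^{\mathcal U}=\sum_j(x_j-y_j)^+$ comes from underestimates and $\eta^{\mathcal V}=\sum_j(y_j-x_j)^+$ from overestimates.

A schedule gives each job a rate of at most 1, with total rate at most $m$. A job is *active* during $[r_j,C_j)$, and its remaining work is $x_j(t)$. The algorithm's set of active jobs is $A(t)$, and $a(t)=|A(t)|$. We write ALG and OPT for sums of completion times. Total flow time is $\sum_j(C_j-r_j)=\int a(t)\,dt$. On one machine, SRPT is optimal for both objectives [Schrage, 1968].

Our algorithms *select* jobs. If $j$ has been selected for $e_j(t)$ time units by time $t$, its *key* is $y_j(t)=y_j-e_j(t)$. An active job is *overdue* if its key is at most 0. SRPPT selects an active job of smallest key and runs it at rate 1. Ties always favor jobs that are already selected, and are otherwise broken in a fixed order.

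For $s\ge0$, define
$$N(s)=|\{j:x_j>s\}|,\qquad M(s)=|\{j:x_j\le s<y_j\}|.$$
Let $Q=\sum_{i,j}\min\{x_i,x_j\}=\int_0^\infty N^2$, where the sum is over ordered pairs and includes $i=j$.

Without release dates, scheduling the shortest jobs first is optimal, even if preemption is allowed [McNaughton, 1959; Conway *et al.*, 1967]. The $k$-th longest job then contributes $\lceil k/m\rceil$ times its length. The optimum is therefore $\int_0^\infty\phi(N(s))\,ds$, where
$$\phi(k)=\sum_{i=1}^k\Big\lceil \frac im\Big\rceil=\frac{k^2}{2m}+\frac k2+\frac{v(m-v)}{2m},\qquad v=k\bmod m. \tag{1}$$

**Lemma 1.** *The following hold for any $m$ and any release dates.*

*(a) $Q/m+\sum_jx_j\le2\,\mathrm{OPT}$.*

*(b) $\frac1m\int_0^\infty NM\le(\rho(\eta^{\mathcal V}/n)-1)\,\mathrm{OPT}$.*

*(c) If every active job has rate at least $g(t)$ at time $t$, then $\int ag\le\sum_jx_j$ and $\int a^2g\le Q$.*

*Proof.* Part (a) follows from (1), since release dates can only increase the optimum.

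For (b), put $\beta=\eta^{\mathcal V}/n$. Since $N+M\le n$,
$$nM+\beta N^2\ge NM+M^2+\beta N^2\ge(1+2\sqrt\beta)NM.$$
On $[0,1)$ we have $M=0$ and $N=n$. Also $\int M=\beta n$. Integrating over $[1,\infty)$ gives
$$(1+2\sqrt\beta)\int NM\le\beta n^2+\beta(Q-n^2)=\beta Q,$$
and we apply (a).

For (c), the integral of $g$ over the times when both $i$ and $j$ are active is at most $\min\{x_i,x_j\}$. Sum this over the pairs with $i=j$, and then over all pairs. ∎

**Monotonicity.** [Bampis *et al.*, 2022] combine algorithms using their Lemma 6, which states that lengthening jobs never lowers the cost of SRPPT. With release dates this can fail. Take the jobs $(r_j,x_j,y_j)=(0,2,2),(0,20,6),(8,2,2)$. SRPPT completes them at times $2,22,24$, for a total of 48. If the first length is raised to 6, the completion times are $6,28,10$, for a total of 44.

We use the next lemma in place of monotonicity. Theorem 8 will show that their final guarantee remains true.

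Let $T_i(t)$ consist of $i$ active jobs of largest key, or of all active jobs if $a(t)\le i$. On one machine, when $a(t)>i$, we choose it to exclude the selected job.

**Lemma 2.** *Suppose that one machine always selects an active job of smallest key. Fix $U\ge0$ and numbers $0<z_j\le y_j+U$, and let $z_j(t)=(z_j-e_j(t))^+$. Let $S$ be a possibly incomplete single machine schedule for the release dates $r_j$ and lengths $z_j$. Assume that*

*(i) $S$ is idle whenever the selected job $j$ has $z_j(t)=0$;*

*(ii) a job with $z_j<y_j+U$ can leave $A(t)$ only while it is selected.*

*If $S$ has at most $i$ active jobs at time $t$, then*
$$\sum_{j\in A(t)}z_j(t)\le\sum_{j\in T_i(t)}(y_j(t)+U)^+ .$$

*Proof.* Let $L_i(t)$ be the left side minus the right side. Let $R_i(t)$ be the remaining work in $S$, not counting its $i$ largest remainders. It suffices to prove $L_i\le R_i$ for all $i$ and at all times. Both are initially 0.

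When $j$ is released, $L_0$ and $R_0$ both increase by $z_j$. For $i\ge1$, the new values are
$$\min\{L_i+z_j,\ L_{i-1}+z_j-y_j-U\}\quad\text{and}\quad\min\{R_i+z_j,\ R_{i-1}\}.$$
So the inequality is preserved.

Between releases, $a(t)$ does not increase. Once $a(t)\le i$, we have $L_i\le0\le R_i$. While $a(t)>i$, the selected job lies outside $T_i$. By (i), $L_i$ then falls at rate 1 whenever $S$ works, whereas $R_i$ is continuous and falls at rate at most 1.

The departure of the selected job does not increase $L_i$. If another job $j$ leaves, the first sum loses $z_j(t)$, which equals $(y_j(t)+U)^+$ by (ii). The second sum loses at most that amount. ∎

## 3 Single Machine

We first prove the lower bounds, then give a consistent algorithm, and finally make it robust. Arguments that do not depend on $m$ are given for general $m$, for use in Section 4.

### 3.1 Lower Bounds

**Theorem 3.** *For every $m\ge1$ and $\delta>0$, every 1-consistent algorithm, deterministic or randomized, has competitive ratio at least $\rho(\delta)$ on instances with $\eta/n=\delta$. This holds even if all release dates are 0 and no job is underestimated.*

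*Proof.* Fix positive integers $k,l$. Let $L'=1+\delta(k+l)/l$ and $1<L<L'$. The first group consists of $mk$ jobs with prediction $L$. The second consists of $ml$ jobs with prediction $L'$.

Suppose first that the predictions are exact. In any schedule, $x_j(t)\le\min\{x_j,C_j-t\}$ for $t\le C_j$. Integrating gives the mean busy time bound
$$C_j\ge \frac{x_j}2+\frac1{x_j}\int_0^\infty x_j(t)\,dt,$$
with equality if $j$ runs without interruption. Let $W_1(t)$ be the remaining work of the first group, and $W(t)$ that of all jobs. Then
$$\sum_jC_j\ge\frac12\sum_jx_j+\Big(\frac1L-\frac1{L'}\Big)\int W_1+\frac1{L'}\int W .$$
Moreover $W_1(t)\ge(mkL-mt)^+$ and $W(t)\ge(W(0)-mt)^+$. Scheduling the shortest jobs first makes all these inequalities tight. Hence every optimal schedule has $W_1(kL)=0$. With probability 1, the algorithm therefore does no work on the second group before time $kL$.

Now give every job of the second group length 1, so that $\eta/n=\delta$. The algorithm sees no difference before time $kL$. Thus
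$$\mathrm{ALG}\ge m\Big(\tfrac{k(k+1)}2L+klL+\tfrac{l(l+1)}2\Big),\qquad \mathrm{OPT}= m\Big(\tfrac{k(k+1)}2L+kl+\tfrac{l(l+1)}2\Big).$$
As $L\uparrow L'$, the quotient of these expressions tends to
$$1+\frac{2\delta}{(k+l+1)/k+\delta(k+1)/l}.$$
Letting $k,l\to\infty$ with $l/k\to\sqrt\delta$ gives $\rho(\delta)$. ∎

The square root persists when consistency is relaxed slightly.

**Theorem 4.** *On one machine, even without release dates, every deterministic $(1+\varepsilon)$-consistent algorithm has competitive ratio at least $\big(\varepsilon+\frac1{1+\delta}\big)^{-1/2}-1$ on instances with $\eta/n\le\delta$.*

*Proof.* Let $L=1+\delta$ and $\gamma=\sqrt{\varepsilon+1/L}$. We may assume $\gamma<1$. Run the algorithm on $n$ jobs with $x_j=y_j=L$, numbered in order of completion. Let $p_j$ be the processing that $j$ has received by time $C_k$, and let $E=\sum_{j>k}p_j$.

For $i>k$ we have $C_i\ge iL+\sum_{j>i}p_j$, and for all $i$ we have $C_i\ge iL$. Consistency therefore implies
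$$\sum_{k<i<j}\min\{p_i,p_j\}\le\varepsilon L\,\tfrac{n(n+1)}2 .$$
Change the lengths to $x_j=\min\{L,p_j+1\}$. Every error is at most $\delta$, and the run is unchanged up to time $C_k\ge kL+E$. Hence $\mathrm{ALG}\ge(n-k)(kL+E)$, while
$$\mathrm{OPT}=\sum_{i\le j}\min\{x_i,x_j\}\le(1+\varepsilon L)\tfrac{n(n+1)}2+L\tfrac{k(k+1)}2+(k+1)E .$$
The ratio is thus at least
$$\min\Big\{\frac{n-k}{k+1},\ \frac{2k(n-k)}{\gamma^2n(n+1)+k(k+1)}\Big\}.$$
Both terms tend to $1/\gamma-1$ as $n\to\infty$ with $k/n\to\gamma$. ∎

### 3.2 A Consistent Algorithm

A 1-consistent algorithm cannot hedge before it sees an error. Ours hedges only while some job is overdue, so the total amount of hedging is at most proportional to the error.

**Algorithm.** *Overdue Round Robin* (ORR) has a parameter $\theta\in[\frac12,1]$. At time $t$ it selects the $\min\{m,a(t)\}$ active jobs of smallest key. Let $k(t)$ be the number of overdue jobs and let $g(t)=(1-\theta)k(t)/a(t)$.

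- A selected job that is not overdue runs at rate 1.
- An overdue job runs at rate $\theta+g(t)$.
- Every other active job runs at rate $g(t)$.

A job becomes overdue only while selected, and then stays selected until it completes. So the rates are feasible. Keys fall at rate 1 during selection and are otherwise constant. For $\theta=1$ and $m=1$, ORR is SRPPT.

The next two proofs use only lower bounds on the rates. They remain valid if jobs receive extra processing from another source.

**Lemma 5.** *On one machine, ORR satisfies $\mathrm{ALG}\le\mathrm{OPT}+(n+1)\eta/\theta$.*

*Proof.* Job $j$ is overdue for at most $(x_j-y_j)^+/\theta$ time units. So some job is overdue for a total time $H\le\eta^{\mathcal U}/\theta$.

Let $\mathrm{OPT}_y$ be the optimum when the lengths are the predictions. Obtain $S$ from a schedule attaining it by pausing whenever ORR has an overdue job. This delays each completion by at most $H$.

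Apply Lemma 2 with $z=y$ and $U=0$. It shows that the number of active jobs of ORR with positive key never exceeds the number of active jobs of $S$. At most one further job is overdue. Integrating over time gives $\mathrm{ALG}\le\mathrm{OPT}_y+nH+H$.

Finally, $\mathrm{OPT}_y\le\mathrm{OPT}+n\eta^{\mathcal V}$, as in [Bampis *et al.*, 2022]. Indeed, take an optimal schedule, insert the missing work of each overestimated job at its completion, and shift everything that follows. ∎

**Lemma 6.** *For $\theta<1$, any $m$ and any release dates, ORR has competitive ratio at most $\rho(\eta^{\mathcal V}/n)+2+\frac2{1-\theta}$.*

*Proof.* Job $j$ is selected for at most $x_j/\theta\le2x_j$ time units. Whenever it is active but not selected, $m$ jobs of key at most $y_j$ are selected. A job $i$ can be selected with key in $(0,y_j]$ for at most $\min\{x_i,y_j\}$ time units. Therefore
$$C_j\le r_j+2x_j+\frac1m\sum_i\min\{x_i,y_j\}+\frac1m\int_{r_j}^{C_j}k(t)\,dt .$$
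At most $N(s)+M(s)$ predictions exceed $s$, so $\sum_{i,j}\min\{x_i,y_j\}\le Q+\int NM$. By Lemma 1(c),
$$\sum_j\int_{r_j}^{C_j}k=\int ak=\frac1{1-\theta}\int a^2g\le\frac Q{1-\theta}.$$
Summing over $j$ gives
$$\mathrm{ALG}\le\sum_jr_j+\Big(1+\frac1{1-\theta}\Big)\Big(\frac Qm+\sum_jx_j\Big)+\frac1m\int NM .$$
Now use $\sum_jr_j\le\mathrm{OPT}$ and parts (a) and (b) of Lemma 1. ∎

Only overestimates appear in Lemma 6. Underestimates, however large, cost ORR at most a constant.

Since $\mathrm{OPT}\ge n(n+1)/2$ on one machine and $\rho$ is increasing, the two lemmas give the following theorem. For $\theta=1$, the second term is read as infinite.

**Theorem 7.** *On a single machine with release dates, ORR is 1-consistent and has competitive ratio at most*
$$c_\theta(\delta)=\min\Big\{1+\frac{2\delta}\theta,\ \rho(\delta)+2+\frac2{1-\theta}\Big\}.$$
*In particular, $c_{1/2}(\delta)=\min\{1+4\delta,\ \rho(\delta)+6\}$.*

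### 3.3 A Preferential Algorithm

For $\lambda\in(0,1)$, *Preferential ORR* runs ORR at speed $\lambda$, with its keys slowed accordingly. It also gives each active job the additional rate $(1-\lambda)\min\{1,m/a(t)\}$.

**Theorem 8.** *On a single machine with release dates, Preferential ORR has competitive ratio at most $\min\{c_\theta(\delta)/\lambda,\ 1+\frac2{1-\lambda}\}$.*

*Proof.* Multiply all times by $\lambda$. We obtain a run of ORR at unit speed, with release dates $\lambda r_j$ and with extra processing. Earlier release dates do not increase the optimum. Hence $\lambda\,\mathrm{ALG}\le c_\theta(\delta)\,\mathrm{OPT}$.

For the second bound, let $g=(1-\lambda)\min\{1,m/a\}$. Then $(1-\lambda)a\le ag+a^2g/m$. Parts (c) and (a) of Lemma 1 give, for any $m$,
$$\mathrm{ALG}=\sum_jr_j+\int a\le\sum_jr_j+\frac2{1-\lambda}\,\mathrm{OPT}. \tag{2}$$
The claim follows from $\sum_j r_j\le\mathrm{OPT}$. ∎

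Taking $\theta=1$ recovers the guarantee of Theorem 7 of [Bampis *et al.*, 2022] without using monotonicity.

## 4 Multiple Machines

In this section all release dates are 0. Number the jobs so that $y_1\le\dots\le y_n$, following the tie-breaking order, and let $w_j=\lceil(n-j+1)/m\rceil$. SPPT($m$) places job $j$ in position $w_j$ from the end of a machine, so its cost is $\sum_jw_jx_j$.

### 4.1 A Consistent Algorithm

**Theorem 9.** *On $m$ machines without release dates, ORR is 1-consistent and has competitive ratio at most $c_\theta(\delta)$.*

*Proof.* Lemma 6 gives the second term of $c_\theta$. For the first, let $x'_j\ge0$ be the total time for which $j$ is selected. Jobs are selected in index order and stay selected until they complete. So each job completes no later than in the list schedule with lengths $x'$.

In that list schedule, let $u_1\le\dots\le u_m$ be the loads after the first $k-m$ jobs. The $i$-th of the next $m$ jobs starts by time $u_i$. Hence the completion times of jobs $k-m+1,\dots,k$ sum to at most $\sum_{j\le k}x'_j$. The same bound holds for jobs $1,\dots,k$ when $k\le m$. Summing over $k=n,n-m,\dots$ gives
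$$\mathrm{ALG}\le\sum_jw_jx'_j. \tag{3}$$

We have $x'_j\le y_j+(x_j-y_j)^+/\theta$. The sum $\sum_jw_jy_j$ is the optimum for the predicted lengths. It is at most $\mathrm{OPT}+w_1\eta^{\mathcal V}$, as we see by using the positions that are optimal for $x$. Thus $\mathrm{ALG}\le\mathrm{OPT}+w_1\eta/\theta$. Finally, Lemma 1(a) gives $\mathrm{OPT}\ge\frac n2(\frac nm+1)\ge nw_1/2$. ∎

When the predictions are upper bounds, Theorem 3 is matched exactly.

**Theorem 10.** *Suppose that there are no release dates and that $x_j\le y_j$ for all $j$. For every $m$ and $\delta$, both ORR and SPPT($m$) have competitive ratio exactly $\rho(\delta)$, and no 1-consistent algorithm does better.*

*Proof.* No job is ever overdue, so $x'=x$. By (3), both algorithms cost at most
$$\sum_jw_jx_j=\int_0^\infty\sum_{j:x_j>s}w_j\,ds .$$
Fix $s$. The jobs with $y_j>s$ are the last $N+M$ jobs, and they include the $N$ jobs with $x_j>s$. So the integrand is at most $\phi(N+M)-\phi(M)$.

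The last term of (1) is subadditive in $k$. To see this, let $f(v)=v(m-v)$ and $0\le v,v'<m$. Then $f(v)+f(v')-f((v+v')\bmod m)$ equals $2vv'$ or $2(m-v)(m-v')$. It follows that
$$\phi(N+M)-\phi(M)\le\phi(N)+NM/m .$$
The cost is therefore at most $\mathrm{OPT}+\frac1m\int NM$, which is at most $\rho(\delta)\,\mathrm{OPT}$ by Lemma 1(b). Theorem 3 gives the lower bound. ∎

### 4.2 A Preferential Algorithm

**Theorem 11.** *On $m$ machines without release dates, Preferential ORR has competitive ratio at most $\min\{c_\theta(\delta)/\lambda,\ \frac2{1-\lambda}\}$.*

*Proof.* The proof of Theorem 9 also allows extra processing, so the rescaling in Theorem 8 gives the first bound. The second is (2). ∎

## 5 Flow Time

We return to a single machine with release dates, and consider the harder objective $\sum_j(C_j-r_j)$. Let $F$ be its value for the algorithm and $F^*$ its value for SRPT. Let $q(t)$ be the number of active jobs of SRPT.

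### 5.1 Lower Bounds

**Theorem 12.** *For total flow time, every deterministic algorithm has competitive ratio*

*(a) at least $1+2\Delta$ on instances in which every error is at most $\Delta$;*

*(b) at least $\frac12(1+\sqrt{1+2\eta})$ on instances of total error at most $\eta$.*

*Both bounds hold even if the algorithm knows $\Delta$ or $\eta$.*

*Proof.* Let $X=1+2\Delta$ and fix an integer $b\ge1$. At time 0, release $b+\lfloor bX\rfloor$ jobs with prediction $1+\Delta$. Run the algorithm with all lengths equal to $X$, and let $p_j(t)$ be the processing received by $j$. The sum $\sum_j\min\{1,X-p_j(t)\}$ falls continuously from $b+\lfloor bX\rfloor$ to 0. Let $T$ be a time at which it equals $bX$.

Set $x_j=\min\{X,p_j(T)+1\}$. Every error is at most $\Delta$, and the run up to $T$ is unchanged. At time $T$ the algorithm has $bX$ units of work left, with at most 1 in each job.

A job with $x_j<X$ has exactly one unit left, so at least $b$ jobs have length $X$. The total length is at most $T+bX$. An offline schedule can therefore postpone $b$ jobs of length $X$ and complete all the others by $T$.

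Now release exactly predicted unit jobs at times $T,T+1,\dots,T+K-1$. Running each one on arrival shows that $F^*\le K(b+1)+O(1)$ as $K\to\infty$.

At time $T+i+s$, for an integer $0\le i<K$ and $s\in[0,1)$, the algorithm has at least $bX+1-s$ units of work left. It therefore has at least $\lceil bX+1-s\rceil$ active jobs. Since $\int_0^1\lceil z-s\rceil\,ds=z$, we get $F\ge K(bX+1)$. The competitive ratio is thus at least
$$\frac{bX+1}{b+1}=1+\frac{2\Delta b}{b+1}.$$
Letting $b\to\infty$ proves (a). For $b=1$, the ratio is $1+\Delta$ and the total error is at most $2\Delta(1+\Delta)$. Choosing $\Delta$ so that this equals $\eta$ proves (b). ∎

In these instances $\eta/n\to0$. So no deterministic guarantee for flow time can depend only on an upper bound on the average error.

### 5.2 Bounded Errors

**Theorem 13.** *Let $u>0$. If every error is at most $\Delta$ and every prediction is at least $u+\Delta$, then SRPPT satisfies $F\le(1+2\Delta/u)F^*$. Consequently, when $\Delta$ is known, the best deterministic competitive ratio is exactly $1+2\Delta$.*

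*Proof.* Scale so that $u=1$. All lengths are still at least 1. If a new job $i$ preempts $j$, then $x_j(t)\ge y_j(t)-\Delta>y_i-\Delta\ge1$. So every waiting job has at least one unit left, and each job runs without interruption during its *window* $[C_j-1,C_j)$. The same holds for SRPT.

Apply Lemma 2 with $z=x$, $U=\Delta$ and $S$ the SRPT schedule. Since $0<y_j(t)+\Delta\le x_j(t)+2\Delta$ for active jobs, those outside $T_{q(t)}(t)$ have at most $2\Delta q(t)$ units of work left.

Let $d=a-q$. If $d(t)>0$, the jobs outside $T_{q(t)}(t)$ are the running job $j$ and $d(t)-1$ waiting jobs. Hence
$$d(t)-1+\min\{1,x_j(t)\}\le2\Delta q(t). \tag{4}$$
This also holds trivially if $d(t)\le0$. Outside the windows, it gives $d\le2\Delta q$.

Consider a window $[s,s+1)$. Releases do not change $d$, and SRPT completes at most one job in $(s,s+1)$. If it completes none, then throughout the window $d(t)=d(s)\le2\Delta q(s)\le2\Delta q(t)$.

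Suppose instead that SRPT completes a job at $s+\tau$, with $0<\tau<1$. Delete all jobs released after $s$. Neither schedule changes up to $s+\tau$, because both are running the last unit of a job. Applying (4) to this smaller instance at time $s+\tau$ gives $d(s)+1-\tau\le2\Delta(q(s)-1)$. In the original instance, therefore,
$$\int_s^{s+1}d=d(s)+1-\tau\le2\Delta(q(s)-1)\le2\Delta\int_s^{s+1}q .$$
Summing over all times gives $F-F^*\le2\Delta F^*$.

If $\Delta$ is known, replace each $y_j$ by $\max\{y_j,1+\Delta\}$. The errors remain at most $\Delta$, so the bound applies with $u=1$. It matches Theorem 12(a). ∎

### 5.3 A Consistent Algorithm

We now assume no knowledge of the errors. The next lemma shows that SRPPT tolerates a few arbitrarily large overestimates.

**Lemma 14.** *Let $U,V\ge0$ and $D=U+V>0$. Suppose that $x_j\le y_j+U$ for all jobs, and that $x_j\ge y_j-V$ for all jobs outside a set $B$. Then SRPPT satisfies $F\le(3+6D+2|B|)F^*$.*

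*Proof.* Fix a time $t$ with $a(t)>0$. Since SRPPT never idles while a job is active, $q=q(t)\ge1$. Call an active job *high* if its key exceeds $D+V$, and *low* otherwise.

*High jobs.* Let $z_j=y_j+U$ for $j\in B$, and $z_j=x_j$ otherwise. Let $S$ follow the SRPT schedule and leave the additional work undone. It has at most $i=q+|B|$ active jobs. Since $z\ge x$, the conditions of Lemma 2 hold, and
$$\sum_{j\in A(t)\setminus T_i(t)}z_j(t)\le\sum_{j\in T_i(t)}(y_j+U-z_j)\le iD .$$
A high job has $z_j(t)\ge y_j(t)-V>D$. So there are at most $2i$ high jobs.

*Low jobs.* A low job has at most $D+V+U=2D$ units of work left. Suppose that one exists at time $t$. Let $t_0$ be the earliest time such that some low job is active at every moment of $[t_0,t]$. The machine runs only low jobs in this interval.

The jobs that are low in this interval belong to the set $J$ of jobs released in $[t_0,t]$ with $y_j\le D+V$. The only possible exception is the job that was running just before $t_0$. The SRPT schedule shows that $\sum_{j\in J}x_j\le t-t_0+2Dq$. Hence the low jobs have at most $2D(q+1)$ units of work left at time $t$.

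Let $j_1,\dots,j_s$ be the low jobs at time $t$ that have received processing, in the order in which they started. Job $j_k$ has not run since $j_{k+1}$ started, so $y_{j_{k+1}}\le y_{j_k}(t)$. Thus
$$e_{j_{k+1}}(t)\le y_{j_k}(t)-y_{j_{k+1}}(t).$$
The keys of low jobs lie in $[-U,D+V]$. By telescoping, $j_2,\dots,j_s$ have together received at most $2D$ units of processing.

The low jobs other than $j_1$ therefore have total length at most $2D(q+2)$, and each has length at least 1. Altogether,
$$a(t)\le2(q+|B|)+1+2D(q+2)\le(3+6D+2|B|)\,q .$$
Integrating over $t$ proves the lemma. ∎

It remains to deal with large underestimates.

**Algorithm.** *Deferring SRPPT* keeps a counter $k$, initially 1, and runs SRPPT on the jobs that have not been deferred. When the running job reaches key $-k$ without completing, it is deferred and $k$ increases by 1. Deferred jobs are run, in any order, whenever no other job is active.

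**Theorem 15.** *Let $h\ge0$. If at most $h$ jobs have error larger than $h$, then Deferring SRPPT satisfies $F\le(9+22h)F^*$. In particular, its competitive ratio for total flow time is at most $9+22\sqrt\eta$. For $\eta\le\frac12$, the ratio is at most $1+4\eta$.*

*Proof.* Let $P$ be the number of deferred jobs. The $k$-th of them has error larger than $k$. So $P-\lceil h\rceil+1\le h$, which gives $P\le2h$.

Truncate each deferred job at the point where it is deferred. The algorithm runs SRPPT on the truncated instance, whose lengths are at least 1 and whose optimum is at most $F^*$. Lemma 14 applies to it with $U=2h+1$, $V=h$ and $|B|\le h$. This part costs at most $(9+20h)F^*$.

Deferred jobs are active only while the machine is busy, which is for $\sum_jx_j\le F^*$ time units. They add at most $PF^*\le2hF^*$, and the first claim follows.

At most $\sqrt\eta$ jobs have error larger than $\sqrt\eta$, so we may take $h=\sqrt\eta$. If $\eta\le\frac12$, no job is deferred, and Theorem 13 applies with $\Delta=\eta$ and $u=\frac12$. ∎

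Theorems 12(b) and 15 show that the best deterministic ratio is $1+\Theta(\min\{\eta,\sqrt\eta\})$. One 1-consistent algorithm attains this order for all $\eta$.

## 6 Conclusion

For 1-consistent algorithms, the linear error terms of [Bampis *et al.*, 2022] can be reduced to $\sqrt{\eta/n}+O(1)$ in both of their settings, and no further. A square root also governs deterministic algorithms for flow time on one machine.

Three questions remain open. For completion time with underestimates or release dates, our bounds differ by an additive constant of at most 6. For flow time, we have not determined the constant in front of $\sqrt\eta$. Finally, our flow time lower bounds do not cover randomized algorithms, which may achieve slower growth in $\eta$.
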